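\documentclass[11pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Fs}{\mathscr F}
\newcommand{\X}{\mathscr X}
\newcommand{\U}{\mathscr U}
\newcommand{\Uad}{\mathscr U_{\mathsf{ad}}}
\newcommand{\LF}{\mathbb L^2_{\mathscr F}}
\newcommand{\Sm}{\mathcal S}
\newcommand{\Cm}{\mathcal C}
\newcommand{\ua}{u_{\mathsf a}}
\newcommand{\ub}{u_{\mathsf b}}
\newcommand{\cd}{c^{\mathsf d}}
\newcommand{\dd}{\,\mathrm d}

\title{An elementary proof of the adjoint gradient formula\\
for the calibration of nonlinear SDEs}
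\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
To fit a nonlinear stochastic differential equation (SDE) to data by a descent
method, one needs the gradient of the reduced cost functional. Bartsch, Denk and
Volkwein expressed this gradient through a linear backward SDE. In this note
their theorem, with a sign corrected, is derived from the It\^o isometry,
Gronwall's inequality and one pointwise bound for the Taylor remainder of the
Hamiltonian. The argument gives the Fr\'echet derivative in $L^2$ directly. It
uses no linearized state equation, no estimate for backward equations and no
continuity of the derivatives of the coefficients. Three scalar examples explain
the sign and the hypotheses.
\end{abstract}

\section{Introduction}

Models given by stochastic differential equations (SDEs) usually contain
coefficients that cannot be measured and have to be inferred from observed
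averages. Examples arise in finance \cite{KMS} and in microrheology \cite{BDV}.
The inference is carried out by minimizing a misfit, and adjoint equations
provide the gradient of this misfit.

Following Bartsch, Denk and Volkwein \cite{BDV}, we consider the cost
\begin{equation}\label{cost}
J(X,u)=\frac12\int_0^T\big|\Cm(\E[X(t)])-\cd(t)\big|^2\dd t
+\frac12\big|\Cm(\E[X(T)])-\cd_T\big|^2+\frac\kappa2\int_0^T|u(t)|^2\dd t,
\end{equation}
where $u$ is a deterministic control with values in a box and $X=\Sm(u)$ solves
\begin{equation}\label{sde}
\mathrm dX(t)=a(X(t),u(t),t)\dd t+b(X(t),u(t),t)\dd B(t),\qquad X(0)=X_\circ.
\end{equation}
Their main result, \cite[Theorem~6.8]{BDV}, represents the Fr\'echet derivative
of the reduced cost $\hat J(u)=J(\Sm(u),u)$ in $L^2(0,T;\R^r)$ by the solution of
a backward SDE (BSDE). Formulas of this type have been obtained in three ways.
\begin{itemize}
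\item The classical way is to solve the linearized state equation, to show that
difference quotients of the state converge to its solution, and then to eliminate
that solution by duality; see \cite{Ben} and, for costs depending on the law of
the state, \cite{ABC,AD}. The outcome is a directional derivative.

\item One can regard \eqref{sde} as an equality constraint in a Hilbert space of
It\^o processes, invert its linearization, and identify the Lagrange multiplier
with the solution of the BSDE \cite{BS,BDV,JS}. The constraint is G\^ateaux
differentiable \cite[Lemma~4.1]{BS}, but in general not Fr\'echet differentiable;
see Example~\ref{ex:state}.

\item The shortest way known to us pairs the adjoint state with the difference of
two actual states. This is the increment method of deterministic control
\cite{Roz}; a related device is used in shape optimization \cite{IKP}. The works
closest to this note are those of Tang and Meng \cite[Section~5.2]{TM} and of
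Meng, Shi and Tang \cite[Section~3]{MST}, who obtain directional derivatives in
this way for continuously differentiable coefficients. Kerimkulov, \v Si\v ska
and Szpruch \cite[Lemma~2.3]{KSS} use the same pairing to bound the increment of
the cost, assuming second derivatives in $x$ and a diffusion that is affine in
$x$.
\end{itemize}

A directional derivative is less than the theorem asserts. The usual passage to a
Fr\'echet derivative is a second argument: one solves the BSDE for all nearby
controls, deduces from a stability estimate for BSDEs that the gradient is
continuous, and applies the mean value theorem.

We take the pairing from the third approach. Our contribution is to replace both
the directional limit and this second argument by one inequality. The Taylor
remainder of the Hamiltonian at a displacement $z$ is at most
\[
\psi_n|z|+n|z|^2\qquad\text{for every }n\in\mathbb N,
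\]
where the process $\psi_n$ does not depend on $z$ and tends to zero in $L^2$. By
the Cauchy--Schwarz inequality this controls all perturbations of the control at
once. The BSDE is thus needed at one control only, and no estimate for it is
used. The process $\psi_n$ is a value of the classical Pasch--Hausdorff envelope
\cite[Chapter~9]{RW}. The effect behind the inequality is also familiar:
superposition operators can be Fr\'echet differentiable from $L^2$ to $L^1$
without being so from $L^2$ to $L^2$; cf.\ \cite[Section~4.3]{Tro}. Our other
three lemmas are standard. We prove them in a few lines each, without It\^o's
formula, stopping times or maximal inequalities. No result of \cite{BDV} is used.

Two points in the statement of \cite[Theorem~6.8]{BDV} need care. First, for the
BSDE printed there, the adjoint term enters the gradient with a plus sign instead
of a minus sign. Second, differentiability of $a$ and $b$ has to be understood
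jointly in state and control, as it is in the proof of \cite[Lemma~6.2]{BDV}.
With the other sign, or with separate differentiability only, the statement is
false.

Section~\ref{sec:prelim} contains a product rule. Sections~\ref{sec:state}
and~\ref{sec:cost} treat the increments of the state and of the cost. The gradient
formula is proved in Section~\ref{sec:opt}. The examples in Section~\ref{sec:ex}
justify the comments above and are not needed for the proof.

\section{Notation and preliminaries}\label{sec:prelim}

Let $T>0$, and let $B$ be an $m$-dimensional Brownian motion with respect to a
complete filtration $\{\Fs(t)\}$ on a probability space $(\Omega,\Fs,\mathbb P)$.
The initially enlarged Brownian filtration of \cite{BDV} is a special case. We
write $x\cdot y$ and $|x|$ for the Euclidean inner product and norm, which for
matrices are those of Frobenius. The space $\LF$ consists of the progressively
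measurable processes $Y$, of the dimension required by the context, with
\[
\|Y\|^2=\langle Y,Y\rangle=\E\int_0^T|Y(t)|^2\dd t<\infty .
\]
For deterministic functions, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are the
norm and the inner product of $L^2(0,T)$. Let $\X$ be the set of $\R^d$-valued
processes
\[
Y(t)=Y(0)+\int_0^t\alpha\dd s+\int_0^t\beta\dd B,\qquad t\in[0,T],
\]
where $\alpha,\beta\in\LF$ and $Y(0)$ is square-integrable and
$\Fs(0)$-measurable. Recall that the stochastic integral is a square-integrable
martingale and satisfies the It\^o isometry. In particular, $t\mapsto Y(t)$ is
continuous with values in $L^2(\Omega;\R^d)$.

\begin{lemma}\label{lem:product}
Let $Y,\Lambda\in\X$ satisfy $\mathrm dY=\alpha\dd t+\beta\dd B$, $Y(0)=0$ and
$\mathrm d\Lambda=\gamma\dd t+Z\dd B$. Then
\[
\E[\Lambda(t)\cdot Y(t)]
=\E\int_0^t\big(\Lambda\cdot\alpha+Z\cdot\beta+\gamma\cdot Y\big)\dd s
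\qquad\text{for }t\in[0,T].
\]
\end{lemma}

\begin{proof}
Write $Y=A+M$ and $\Lambda=\Gamma+N$, where $A(t)=\int_0^t\alpha\dd s$,
$\Gamma(t)=\int_0^t\gamma\dd s$, and $M,N$ are martingales with $M(0)=0$. We have
\begin{align*}
\E[\Gamma(t)\cdot A(t)]&=\E\int_0^t(\Gamma\cdot\alpha+\gamma\cdot A)\dd s,
&\E[N(t)\cdot M(t)]&=\E\int_0^tZ\cdot\beta\dd s,\\
\E[N(t)\cdot A(t)]&=\E\int_0^tN\cdot\alpha\dd s,
&\E[\Gamma(t)\cdot M(t)]&=\E\int_0^t\gamma\cdot M\dd s.
\end{align*}
The first row consists of the ordinary product rule and the It\^o isometry. The
second follows from Fubini's theorem by conditioning on $\Fs(s)$. Now add the
four identities.
\end{proof}

\section{The state equation}\label{sec:state}

Put $\U=L^2(0,T;\R^r)$ and
\[
\Uad=\{u\in\U\mid u(t)\in[\ua,\ub]\text{ for almost all }t\},\qquad
D=\R^d\times[\ua,\ub].
\]
Controls are represented by Borel functions with values in the box. A component
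whose two bounds agree is a constant and is removed from the control, so that
$\ua<\ub$ componentwise. We abbreviate $f=(a,b)$ and denote points of $D$ by
$\xi=(x,v)$.

\begin{assumption}\label{ass:state}
The function $f\colon\R^d\times\R^r\times[0,T]\to\R^d\times\R^{d\times m}$ is
Borel measurable, and $f(0,\ua,\cdot)$ is square-integrable. For every $t$, the
map $f(\cdot,t)$ is differentiable at each point of $D$ and Lipschitz continuous
on $D$, with a constant $L$ independent of $t$.
\end{assumption}

The derivative $f_\xi$ is Borel measurable, being a limit of difference quotients.
Each partial derivative is bounded by $L$ on $D$. After enlarging $L$, we may
therefore suppose that it also bounds the operator norm of $f_\xi$ on $D$.

Fix an $\Fs(0)$-measurable $X_\circ\in L^2(\Omega;\R^d)$. For $u\in\Uad$ the
coefficients of \eqref{sde} are uniformly Lipschitz in $x$, and square-integrable
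in $t$ at $x=0$. Under these conditions It\^o's existence theorem gives a unique
solution $\Sm(u)\in\X$; see \cite[Chapter~1, Section~6]{YZ}. We need this theorem
only to define $\hat J$.

From now on $u\in\Uad$ is fixed, $h$ ranges over $\Uad-u$, and
\[
X=\Sm(u),\qquad Y=\Sm(u+h)-X,\qquad \bar\xi=(X,u),\qquad \xi^h=(X+Y,u+h).
\]
Both $\bar\xi$ and $\xi^h$ take values in $D$, and
\begin{equation}\label{diff}
\mathrm dY=\alpha\dd t+\beta\dd B,\qquad Y(0)=0,\qquad
(\alpha,\beta)=f(\xi^h,\cdot)-f(\bar\xi,\cdot).
\end{equation}

\begin{lemma}\label{lem:lip}
Under Assumption~\ref{ass:state} there is a constant $K=K(L,T)$ such that
\[
\sup_{t\in[0,T]}\E|Y(t)|^2\le K^2\|h\|^2
\qquad\text{and}\qquad \|\xi^h-\bar\xi\|\le K\|h\|.
\]
\end{lemma}

\begin{proof}
We have $2Y\cdot\alpha\le|Y|^2+|\alpha|^2$ and
$|\alpha|^2+|\beta|^2\le L^2(|Y|^2+|h|^2)$. Hence Lemma~\ref{lem:product} with
$\Lambda=Y$ gives
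\[
\E|Y(t)|^2=\E\int_0^t\big(2Y\cdot\alpha+|\beta|^2\big)\dd s
\le L^2\|h\|^2+(1+L^2)\int_0^t\E|Y(s)|^2\dd s.
\]
By Gronwall's inequality, $\E|Y(t)|^2\le L^2e^{(1+L^2)T}\|h\|^2$. The second
bound follows because $\|\xi^h-\bar\xi\|^2=\|Y\|^2+\|h\|^2$.
\end{proof}

\section{The optimization problem}\label{sec:cost}

The problem is to minimize $\hat J$ over $\Uad$. We call $G\in\U$ the
\emph{gradient} $\nabla\hat J(u)$ if
\begin{equation}\label{frechet}
\hat J(u+h)-\hat J(u)=\langle G,h\rangle+o(\|h\|)
\qquad\text{as }\|h\|\to0,\quad u+h\in\Uad.
\end{equation}
This is Fr\'echet differentiability in the norm of $\U$, on the set where $\hat J$
is defined. There is at most one such $G$. Indeed, by convexity the difference of
two candidates is orthogonal to $\Uad-\Uad$, which contains a ball of $L^\infty$
around zero.

\begin{assumption}\label{ass:cost}
In \eqref{cost} we have $\Cm\in C^1(\R^d;\R^\ell)$, $\cd\in C([0,T];\R^\ell)$,
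$\cd_T\in\R^\ell$ and $\kappa\ge0$.
\end{assumption}

With $\mu(t)=\E[X(t)]$ we set
\[
g_1(t)=\Cm'(\mu(t))^\top\big(\Cm(\mu(t))-\cd(t)\big),\qquad
g_2=\Cm'(\mu(T))^\top\big(\Cm(\mu(T))-\cd_T\big).
\]

\begin{lemma}\label{lem:cost}
Under Assumptions~\ref{ass:state} and~\ref{ass:cost},
\begin{equation}\label{costinc}
\hat J(u+h)-\hat J(u)=\kappa\langle u,h\rangle
+\E\bigg[\int_0^Tg_1\cdot Y\dd t+g_2\cdot Y(T)\bigg]+o(\|h\|).
\end{equation}
\end{lemma}

\begin{proof}
Let $\varphi(x,t)=\frac12|\Cm(x)-\cd(t)|^2$. Its gradient in $x$ is uniformly
continuous on compact sets and equals $g_1(t)$ at $(\mu(t),t)$. The curve $\mu$ is
bounded, and $|\E[Y(t)]|\le K\|h\|$ by Lemma~\ref{lem:lip}. Therefore
\[
\varphi\big(\mu(t)+\E[Y(t)],t\big)-\varphi(\mu(t),t)
=g_1(t)\cdot\E[Y(t)]+o(\|h\|)
\]
uniformly in $t$, and we may integrate over $[0,T]$. The terminal term is expanded
in the same way, and the control term leaves the remainder $\kappa\|h\|^2/2$.
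\end{proof}

\section{First-order optimality conditions}\label{sec:opt}

Let Assumptions~\ref{ass:state} and~\ref{ass:cost} hold. The adjoint equation of
\cite{BDV} is the linear BSDE
\begin{equation}\label{bsde}
\mathrm d\Lambda=-\Big(g_1+a_x^\top\Lambda+\sum_{j=1}^mb_{jx}^\top Z_j\Big)\dd t
+Z\dd B,\qquad \Lambda(T)=g_2.
\end{equation}
Here $b_j$ and $Z_j$ are the columns of $b$ and $Z$, and derivatives of $a$ and
$b_j$ are evaluated at $(X(t),u(t),t)$. Unique solvability of \eqref{bsde} is a
hypothesis of \cite[Theorem~6.8]{BDV}; for the existence theory see \cite{PP}. We
suppose only that some solution $P=(\Lambda,Z)\in\X\times\LF$ is given.

\subsection{The remainder of the Hamiltonian}

Suppressing $(\omega,t)$ from the notation, we introduce the scalar function
\[
H(\xi)=P\cdot f(\xi,t)=\Lambda\cdot a(\xi,t)+Z\cdot b(\xi,t),\qquad \xi\in D.
\]
Its gradient at $\bar\xi$ has norm at most $L|P|$ and has the components
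\[
H_x=a_x^\top\Lambda+\sum_{j=1}^mb_{jx}^\top Z_j,\qquad
H_u=a_u^\top\Lambda+\sum_{j=1}^mb_{ju}^\top Z_j.
\]
In particular $H_x,H_u\in\LF$ and $\E[H_u]\in\U$. The Taylor remainder of $H$ is
\[
R(\xi)=H(\xi)-H(\bar\xi)-(H_x,H_u)\cdot(\xi-\bar\xi).
\]

\begin{lemma}\label{lem:rem}
There are measurable processes $\psi_n\ge0$ with $\|\psi_n\|\to0$ such that, for
all $n\in\mathbb N$, all $(\omega,t)$ and all $\xi\in D$,
\begin{equation}\label{majorant}
|R(\xi)|\le\psi_n\,|\xi-\bar\xi|+n\,|\xi-\bar\xi|^2 .
\end{equation}
\end{lemma}

\begin{proof}
Fix $(\omega,t)$ and put $q(\xi)=|R(\xi)|/|\xi-\bar\xi|$, with $q(\bar\xi)=0$.
Then $0\le q\le2L|P|$. Moreover $q$ is continuous on $D$; at $\bar\xi$ this is the
differentiability of $H$. Define
\[
\psi_n=\sup_{\xi\in D}\big(q(\xi)-n|\xi-\bar\xi|\big).
\]
Then \eqref{majorant} holds by definition, and $0\le\psi_n\le2L|P|$. The supremum
can be taken over a fixed countable dense subset of $D$, so $\psi_n$ is
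measurable. The expression under the supremum is negative if
$|\xi-\bar\xi|>2L|P|/n$. Consequently,
\[
\psi_n\le\sup\big\{q(\xi)\;\big|\;\xi\in D,\ |\xi-\bar\xi|\le2L|P|/n\big\}
\longrightarrow0\qquad\text{as }n\to\infty.
\]
Since $P\in\LF$, dominated convergence gives $\|\psi_n\|\to0$.
\end{proof}

\subsection{The gradient of the reduced cost}\label{sec:grad}

We apply Lemma~\ref{lem:product} to \eqref{diff} and \eqref{bsde}. Here
$\gamma=-g_1-H_x$ and $\Lambda\cdot\alpha+Z\cdot\beta=H(\xi^h)-H(\bar\xi)$. As
$\xi^h-\bar\xi=(Y,h)$ and $h$ is deterministic, we obtain
\begin{equation}\label{pairing}
\begin{aligned}
\E\bigg[\int_0^Tg_1\cdot Y\dd t+g_2\cdot Y(T)\bigg]
&=\E\int_0^T\big(H(\xi^h)-H(\bar\xi)-H_x\cdot Y\big)\dd t\\
&=\langle\E[H_u],h\rangle+\E\int_0^TR(\xi^h)\dd t.
\end{aligned}
\end{equation}
By \eqref{majorant}, the Cauchy--Schwarz inequality and Lemma~\ref{lem:lip},
\[
\frac1{\|h\|}\,\E\int_0^T|R(\xi^h)|\dd t\le K\|\psi_n\|+nK^2\|h\|
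\qquad\text{for }h\ne0\text{ and all }n\in\mathbb N.
\]
The processes $\psi_n$ do not depend on $h$. Letting first $\|h\|\to0$ and then
$n\to\infty$, we see that the last term in \eqref{pairing} is $o(\|h\|)$.
Substituting \eqref{pairing} into \eqref{costinc} now gives \eqref{frechet} with
$G=\kappa u+\E[H_u]$. This completes the proof of the main result.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:state} and~\ref{ass:cost} hold. Let $u\in\Uad$ and
$X=\Sm(u)$, and let $(\Lambda,Z)\in\X\times\LF$ solve \eqref{bsde}. Then $\hat J$
is Fr\'echet differentiable at $u$ in the sense of \eqref{frechet}, and
\begin{equation}\label{gradient}
\nabla\hat J(u)=\kappa u+\E\Big[a_u(X,u,\cdot)^\top\Lambda
+\sum_{j=1}^mb_{ju}(X,u,\cdot)^\top Z_j\Big]\in\U.
\end{equation}
\end{theorem}

\begin{remark}
\leavevmode
\begin{enumerate}
\item[1)] Our two assumptions follow from \cite[Assumption~5.1]{BDV}, read with
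joint differentiability. The further hypothesis \cite[Assumption~6.3]{BDV} is not
needed. Thus Theorem~\ref{thm:main} contains \cite[Theorem~6.8]{BDV} with its sign
corrected. The minus sign printed there becomes correct if $(g_1,g_2)$ is replaced
by $(-g_1,-g_2)$ in \eqref{bsde}, which is the convention of the discrete adjoint
equation in \cite[Section~5.2]{BDV}.
\item[2)] Time-independent parameters $u\in[\ua,\ub]$, with the penalty
$\kappa|u|^2/2$, are covered by taking $u$ and $h$ constant. The gradient in
$\R^r$ is then $\kappa u+\E\int_0^TH_u\dd t$.
\end{enumerate}
\end{remark}

The necessary condition \cite[Corollary~6.10]{BDV} follows with the same change of
sign.

\begin{corollary}
If the control $u$ in Theorem~\ref{thm:main} is a local minimizer of $\hat J$ on
$\Uad$, then
\[
\big\langle\kappa u+\E[H_u],\,w-u\big\rangle\ge0\qquad\text{for all }w\in\Uad.
\]
\end{corollary}

\begin{proof}
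Take $h=\varepsilon(w-u)$ in \eqref{frechet}, divide by $\varepsilon$, and let
$\varepsilon\downarrow0$.
\end{proof}

\section{Examples}\label{sec:ex}

In this section $d=m=r=\ell=1$ and
\[
T=\kappa=1,\quad X_\circ=0,\quad[\ua,\ub]=[-1,1],\quad
\Cm(x)=x,\quad\cd=0,\quad\cd_T=-1,\quad u=0.
\]
In each example $f(x,0,t)=0$ for all $x$ and $t$. Hence $X=0$, $g_1=0$, $g_2=1$,
and the only solution of \eqref{bsde} is $(\Lambda,Z)=(1,0)$.
Lemma~\ref{lem:lip}, whose proof does not use differentiability, shows that
\begin{equation}\label{excost}
\hat J(h)=\tfrac12+\E[\Sm(h)(1)]+O(\|h\|^2).
\end{equation}

\begin{example}[The sign]
Let $a(x,v,t)=v$ and $b=0$. Then $\Sm(h)(1)=\int_0^1h\dd t$, and \eqref{excost}
gives $\nabla\hat J(0)=1$, in agreement with \eqref{gradient}. The formula printed
in \cite[Theorem~6.8]{BDV} gives $-1$. The sign is lost in
\cite[Section~6.3]{BDV}, when the derivative of $J$ with respect to the state is
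inserted into the equation for the multiplier.
\end{example}

\begin{example}[Separate differentiability is not enough]
Let $b=0$ and
\[
a(x,v,t)=v+\frac{xv}{\sqrt{x^2+v^2}},\qquad a(0,0,t)=0.
\]
This function is Lipschitz continuous, and it is continuously differentiable in
each variable when the other is fixed. By homogeneity, the constant controls
$\pm\varepsilon$ with $0<\varepsilon\le1$ have the states $\varepsilon y_\pm$,
where
\[
y_\pm'=\pm\Big(1+\frac{y_\pm}{\sqrt{1+y_\pm^2}}\Big),\qquad y_\pm(0)=0.
\]
The bracket is positive, so $y_-<0<y_+$ on $(0,1]$. It follows that $y_+'>1$ and
$y_-'>-1$ there, and hence $y_+(1)+y_-(1)>0$. By \eqref{excost}, the numbers
$y_\pm(1)$ are the one-sided derivatives of $\hat J$ at $0$ in the directions
$\pm1$. Since their sum is not zero, $\hat J$ has no gradient at $0$.
\end{example}

\begin{example}[The state need not be Fr\'echet differentiable]\label{ex:state}
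Let $a=0$ and $b(x,v,t)=v^2$, so that $\Sm(h)(t)=\int_0^th^2\dd B$. Since
$\Sm(\varepsilon h)=\varepsilon^2\Sm(h)$, all directional derivatives at $0$
vanish. For the indicator function $h_\varepsilon$ of $[0,\varepsilon]$, however,
\[
\E|\Sm(h_\varepsilon)(1)|^2=\varepsilon=\|h_\varepsilon\|^2 .
\]
Thus $\Sm$ is not Fr\'echet differentiable at $0$ in any norm that controls the
terminal value in $L^2(\Omega)$, such as the Hilbert norm on $\X$ used in
\cite{BDV}. The constraint map $e$ of that paper satisfies $e(0,h)=-\Sm(h)$ here,
so \cite[Lemma~6.2]{BDV} fails for these coefficients. Theorem~\ref{thm:main}
applies to them nevertheless, because its proof estimates the remainder of $f$
only after pairing it with $(\Lambda,Z)$.
\end{example}

\begin{thebibliography}{99}

\bibitem{ABC}
{\sc Acciaio, B., Backhoff-Veraguas, J., and Carmona, R.}
Extended mean field control problems: stochastic maximum principle and transport
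perspective. {\em SIAM J. Control Optim. 57} (2019), 3666--3693.

\bibitem{AD}
{\sc Andersson, D., and Djehiche, B.}
A maximum principle for SDEs of mean-field type.
{\em Appl. Math. Optim. 63} (2011), 341--356.

\bibitem{BS}
{\sc Backhoff, J., and Silva, F.~J.}
Some sensitivity results in stochastic optimal control: A Lagrange multiplier
point of view. arXiv:1404.0586 (2014).

\bibitem{BDV}
{\sc Bartsch, J., Denk, R., and Volkwein, S.}
Adjoint-based calibration of nonlinear stochastic differential equations.
{\em Appl. Math. Optim. 90} (2024), article 50. Statement numbers and our comments
refer to arXiv:2311.18422.

\bibitem{Ben}
{\sc Bensoussan, A.}
Lectures on stochastic control. In {\em Nonlinear Filtering and Stochastic
Control}, vol.~972 of {\em Lecture Notes in Mathematics}. Springer, Berlin, 1982,
pp.~1--62.

\bibitem{IKP}
{\sc Ito, K., Kunisch, K., and Peichl, G.~H.}
Variational approach to shape derivatives.
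{\em ESAIM Control Optim. Calc. Var. 14} (2008), 517--539.

\bibitem{JS}
{\sc Jourani, A., and Silva, F.~J.}
Metric regularity under G\^ateaux differentiability with applications to
optimization and stochastic optimal control problems. arXiv:1810.11617 (2018).

\bibitem{KMS}
{\sc Kaebe, C., Maruhn, J.~H., and Sachs, E.~W.}
Adjoint-based Monte Carlo calibration of financial market models.
{\em Finance Stoch. 13} (2009), 351--379.

\bibitem{KSS}
{\sc Kerimkulov, B., \v Si\v ska, D., and Szpruch, L.}
A modified MSA for stochastic control problems. arXiv:2007.05209 (2020).

\bibitem{MST}
{\sc Meng, Q., Shi, Q., and Tang, M.}
A revisit to optimal control of forward-backward stochastic differential system
with observation noise. arXiv:1708.03008 (2017).

\bibitem{PP}
{\sc Pardoux, E., and Peng, S.}
Adapted solution of a backward stochastic differential equation.
{\em Systems Control Lett. 14} (1990), 55--61.

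\bibitem{RW}
{\sc Rockafellar, R.~T., and Wets, R. J.-B.}
{\em Variational Analysis}. Springer, Berlin, 1998.

\bibitem{Roz}
{\sc Rozonoer, L.~I.}
L.~S.~Pontryagin's maximum principle in the theory of optimum systems, I.
{\em Automat. Remote Control 20} (1959), 1288--1302.

\bibitem{TM}
{\sc Tang, M., and Meng, Q.}
Forward and backward mean-field stochastic partial differential equation and
optimal control. arXiv:1610.02486 (2016).

\bibitem{Tro}
{\sc Tr\"oltzsch, F.}
{\em Optimal Control of Partial Differential Equations: Theory, Methods and
Applications}. American Mathematical Society, Providence, RI, 2010.

\bibitem{YZ}
{\sc Yong, J., and Zhou, X.~Y.}
{\em Stochastic Controls: Hamiltonian Systems and HJB Equations}.
Springer, New York, 1999.

\end{thebibliography}
\end{document}
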